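# A Short Proof That Small Decision Trees Can Be Learned for Data of Low Rank-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Dabrowski, Eiben, Ordyniak, Paesani, and Szeider (AAAI 2024) proved that finding a smallest decision tree for a Boolean classification instance is fixed-parameter tractable with respect to the rank-width of its incidence graph. We give a short and elementary proof of their theorem. With each cut of rank $k$ we associate $2^k$ artificial examples. Two decision trees that separate these examples in the same way and give them the same signs can be glued along the cut. This yields a dynamic programming algorithm that runs directly on a rank-decomposition. It also lowers the dependence on the rank-width from triple to double exponential.

## Introduction

A *classification instance* (CI) is a set of Boolean vectors, called *examples*, each marked as positive or negative. A *decision tree* (DT) explains these marks by testing one coordinate, or *feature*, at a time. Small DTs are the easiest to read, but finding a smallest one is NP-hard (Hyafil and Rivest 1976). Ordyniak and Szeider (2021) therefore began a parameterized analysis of the problem. Dabrowski et al. (2024) then considered the *incidence graph*, which joins each example to the features on which it equals 1, and obtained the following result (see Corollary 3).

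> *A smallest DT for a CI can be found in fixed-parameter time, where the parameter is the rank-width of the incidence graph.*

Their proof is the only earlier one known to us. It passes from rank-width to NLC-width and works with two kinds of artificial features, DT templates, DT skeletons, two notions of redundancy, and rules for commuting feature relabellings with reductions. The proceedings version omits the proof for relabelling nodes and the correctness proof for join nodes. Given a $k$-NLC-expression tree, the running time is $2^{\mathcal O(k8^k)}n$, where $n$ is the number of examples and features. Rank-width $k$ only guarantees NLC-width $2^{\mathcal O(k)}$, so this bound is triple exponential in the rank-width.

We use artificial *examples* instead of artificial features. All partial solutions are then ordinary DTs, and we compare them by running them on these examples. The algorithm rests on one lemma (Lemma 6), which shows how to count leaves and glue DTs across a cut. Given a rank-decomposition of width $k$, it takes time $2^{\mathcal O(k2^k)}n^{\mathcal O(1)}$. The only external theorem we use is the one that finds the decomposition.

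Several ingredients have earlier sources. From Dabrowski et al. (2024) we keep the plan of indexing partial solutions by contracted trees of bounded size and guessing such a tree at each join. Our artificial examples form the boundary space of a cut in a binary matroid. The correspondence between bipartite cut-rank and matroid connectivity is due to Oum (2005), and Jeong, Kim, and Oum (2021) use boundary spaces to summarize tree-shaped partial solutions. The hybrids below are an instance of the cut-and-paste argument of communication complexity (Kushilevitz and Nisan 1997). Merging trees that agree on their common leaves is familiar from supertree construction (Gordon 1986). What we add is that agreement on the boundary space suffices to make the merged tree a DT.

## Preliminaries

**Graphs and Rank-width** Let $G$ be a graph with vertex set $V$. For $X\subseteq V$, write $\overline X=V\setminus X$. The *cut-rank* $\rho(X)$ is the rank over $\mathrm{GF}(2)$ of the $X\times\overline X$ submatrix of the adjacency matrix. A *rank-decomposition* is a rooted tree with leaf set $V$ in which every inner node has two children. We identify each node with the set of leaves below it. The *width* of the decomposition is the largest cut-rank of a node, and the *rank-width* of $G$ is the least possible width (Oum and Seymour 2006).

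**Proposition 1** (Hliněný and Oum 2008)**.** *There is a computable function $g$ such that, given an $n$-vertex graph and an integer $k$, one can in time $g(k)n^3$ find a rank-decomposition of width at most $k$ or determine that there is none.*

We need only the following basic property of a *$k$-NLC-expression tree* (Wanke 1994). It is a rooted tree with leaf set $V$ and at most two children per node. Each node assigns one of $k$ labels to every vertex in the set $X$ of leaves below it, and equally labelled vertices have the same neighbours in $\overline X$. Hence $\rho(X)\le k$, and suppressing the nodes with one child gives a rank-decomposition of width at most $k$. In particular, the rank-width is at most the *NLC-width*, the least $k$ for which such an expression tree exists.

**Classification Problems** Let $F$ be a finite set of *features*. A *point* is a vector $p\in\mathrm{GF}(2)^F$. For a set $P$ of points, let $P_{f=i}=\{p\in P\mid p(f)=i\}$. The feature $f$ *splits* $P$ if both $P_{f=0}$ and $P_{f=1}$ are non-empty.

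A CI is a set $E=E^+\uplus E^-$ of points, called *examples*, each with a *sign* $+$ or $-$. Its incidence graph $G(E)$ has vertex set $V=E\uplus F$ and an edge $\{e,f\}$ whenever $e(f)=1$. We put $n=|V|$.

**Decision Trees** A DT $T$ is either a leaf with a sign or has the form $f(T_0,T_1)$, where $f\in F$ and $T_0,T_1$ are DTs. In the second case, a point $p$ moves from the root into $T_{p(f)}$. Each point thus reaches one leaf and receives its sign. We say that $T$ *classifies* a set of examples if each of them receives its own sign.

| MINIMUM DECISION TREE SIZE (DTS) | |
|---|---|
| Input: | A CI $E$. |
| Task: | Compute a DT with the fewest nodes among those that classify $E$. |

Let $\ell(T)$ be the number of leaves of $T$, and let $\ell(T,P)$ be the number of leaves reached by a point of $P$. Since $T$ has $2\ell(T)-1$ nodes, it suffices to minimize $\ell(T)$.

## An Algorithm on Rank-Decompositions

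This section proves the following theorem.

**Theorem 2.** *Given a CI $E$ and a rank-decomposition of $G(E)$ of width at most $k$, where $k\ge1$, a smallest DT that classifies $E$ can be computed in time $2^{\mathcal O(k2^k)}n^{\mathcal O(1)}$.*

A suitable decomposition can be read off a $k$-NLC-expression tree, or computed by applying Proposition 1 with $k=1,2,\dots$ until it succeeds. We therefore recover Theorem 0.3 and Corollary 0.4 of Dabrowski et al. (2024).

**Corollary 3.** *Both the rank-width and the NLC-width of $G(E)$ make* DTS *fixed-parameter tractable, whether or not a decomposition or expression tree is supplied.*

### Informal Description

Consider a cut $(X,\overline X)$ of $G(E)$ and two examples $a\in X$ and $b\in\overline X$. Their *hybrid* is the point that copies $a$ on the features outside $X$ and copies $b$ on the features inside $X$. It is built only from entries that cross the cut, so a cut of small rank has few hybrids. If $a$ and $b$ reach the same node of a DT, then their hybrid reaches that node too.

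Running a DT on a small set containing all hybrids therefore reveals every node shared by the two sides. Each remaining branch serves at most one side and can be optimized for that side alone. So we keep one smallest DT for each possible behaviour on this small set.

### Traces, Boundaries, and Records

Let $P$ be a non-empty set of points. To *prune* a DT $T$ to $P$, delete all nodes not reached by a point of $P$ and suppress the nodes left with one child. The *trace* $T[P]$ is obtained from the pruned tree by erasing the features and writing at each leaf, next to its sign, the set of points of $P$ that reach it. Traces are compared as ordered trees with marked leaves. Thus, for $T=f(T_0,T_1)$,

$$
T[P]=\begin{cases}\bigl(T_0[P_{f=0}],\,T_1[P_{f=1}]\bigr)&\text{if $f$ splits $P$,}\\ T_i[P]&\text{if $P=P_{f=i}$.}\end{cases}
$$

We use the next observation throughout.

**Observation 4.** *Pruning $T$ to $P$ preserves $T[P]$ and gives a DT with $\ell(T,P)$ leaves. The trace $T[P]$ determines $\ell(T,P)$, the signs that $T$ gives to the points of $P$, and $T[Q]$ for every non-empty $Q\subseteq P$.*

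*Proof.* To obtain $T[Q]$ from $T[P]$, remove the points outside $Q$, delete the subtrees containing no point, and suppress the nodes with one child. The other claims restate the definitions. □

For $X\subseteq V$, let $\langle X\rangle$ be the subspace of $\mathrm{GF}(2)^F$ spanned by the examples in $X$ and the unit vectors of the features in $X$. The *boundary* of $X$ is

$$\partial X=\langle X\rangle\cap\langle\overline X\rangle .$$

Its points are our artificial examples, and we prescribe no signs for them. It contains the zero vector, so it is never empty.

For points $a$ and $b$, the *hybrid* $a*b$ with respect to $X$ is the point that equals $a$ on $F\setminus X$ and equals $b$ on $F\cap X$. A pair $(A,B)$ of sets of points is *$X$-closed* if $a*b\in A\cap B$ for all $a\in A$ and $b\in B$.

**Lemma 5.** *The space $\partial X$ has dimension $\rho(X)$, and a basis can be computed in polynomial time. If $\partial X\subseteq A\subseteq\langle X\rangle$ and $\partial X\subseteq B\subseteq\langle\overline X\rangle$, then $A\cap B=\partial X$ and $(A,B)$ is $X$-closed.*

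*Proof.* Consider the $E\times F$ matrix with entries $e(f)$. Let $M_1$ be its $(E\cap X)\times(F\setminus X)$ submatrix and $M_2$ its $(E\setminus X)\times(F\cap X)$ submatrix. The matrix defining $\rho(X)$ is block diagonal with blocks $M_1$ and $M_2^{\mathsf T}$, so $\rho(X)=\operatorname{rank}M_1+\operatorname{rank}M_2$.

A point lies in $\langle X\rangle$ exactly when its restriction to $F\setminus X$ lies in the row space of $M_1$. It lies in $\langle\overline X\rangle$ exactly when its restriction to $F\cap X$ lies in the row space of $M_2$. Hence $\partial X$ is the product of the two row spaces, and it contains $a*b$ for all $a\in\langle X\rangle$ and $b\in\langle\overline X\rangle$. All claims follow. □

We now come to the central lemma.

**Lemma 6** (counting and gluing)**.** *Let $(A,B)$ be $X$-closed, and suppose that $H=A\cap B$ is non-empty.*

*(a) Every DT $T$ satisfies $\ell(T,A\cup B)=\ell(T,A)+\ell(T,B)-\ell(T,H)$.*

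*(b) If $T$ and $T'$ are DTs with $T[H]=T'[H]$, then there is a DT $U$ with $U[A]=T[A]$ and $U[B]=T'[B]$. It can be computed from $X,A,B,T,T'$ in polynomial time.*

*Proof.* Wherever $a$ and $b$ agree, $a*b$ agrees with both. A leaf is therefore reached by both $A$ and $B$ if and only if it is reached by $H$, which gives (a). For the same reason, every pair $(A_{f=i},B_{f=i})$ is $X$-closed.

We prove (b) by induction on $\ell(T)+\ell(T')$, for all pairs $(A,B)$ simultaneously. The statement is symmetric under exchanging $(X,A,T)$ with $(\overline X,B,T')$. If both trees are leaves, they have the same sign and we take $U=T$. Otherwise there are two cases.

*Case 1: one of the roots tests a feature that does not split $H$.* By symmetry, let $T=f(T_0,T_1)$ and $H=H_{f=0}$; the case $H=H_{f=1}$ is analogous. Then $T_0[H]=T'[H]$.

If $A_{f=1}=\emptyset$, then $T[A]=T_0[A]$, and we apply induction to $T_0$ and $T'$. Otherwise $B_{f=1}=\emptyset$, because a hybrid of points from $A_{f=1}$ and $B_{f=1}$ would lie in $H_{f=1}=\emptyset$. Apply induction to $T_0$, $T'$ and the pair $(A_{f=0},B)$ to obtain $U_0$, and put $U=f(U_0,T_1)$. Then $U[A]=T[A]$ and $U[B]=U_0[B]=T'[B]$.

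*Case 2: every feature tested at either root splits $H$.* The common trace is then not a leaf, so $T=f(T_0,T_1)$ and $T'=g(T'_0,T'_1)$. Equality of the traces gives $H_{f=i}=H_{g=i}$ and $T_i[H_{f=i}]=T'_i[H_{f=i}]$ for $i=0,1$. In particular, $f$ and $g$ agree on $H$.

Choose $h_0\in H_{f=0}$ and $h_1\in H_{f=1}$. If exactly one of $f,g$ belonged to $X$, they would differ on $h_0*h_1\in H$. By symmetry, we may thus assume that both belong to $X$. For every $b\in B$ we have $h_0*b\in H$, and so

$$b(f)=(h_0*b)(f)=(h_0*b)(g)=b(g).$$

Hence replacing $g$ by $f$ at the root of $T'$ does not change $T'[B]$. For $i=0,1$, apply induction to $T_i$, $T'_i$ and the pair $(A_{f=i},B_{f=i})$ to obtain $U_i$. Then $U=f(U_0,U_1)$ has both required traces.

Each call of this recursion can be charged to a different node of $T$ or $T'$, so it takes polynomial time. □

We can now define what the algorithm stores. Group the DTs that classify $E\cap X$ by their traces on $\partial X$. A *table* for $X$ consists of one smallest DT from each group, and its members are called *records*. Records may use any features of $F$.

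Put $P_X=(E\cap X)\cup\partial X$, so that $\partial X\subseteq P_X\subseteq\langle X\rangle$. Pruning a DT to $P_X$ keeps it in its group. Therefore, if $T$ classifies $E\cap X$ and $R$ is the record with $R[\partial X]=T[\partial X]$, then

$$\ell(R)\le\ell(T,P_X)\le|P_X|. \tag{1}$$

### Proof of the Main Result

Fix a rank-decomposition of $G(E)$ of width at most $k$. We treat its two kinds of nodes in turn.

**Lemma 7** (leaf node)**.** *A table for a leaf $X$ can be computed in polynomial time.*

*Proof.* We have $|P_X|\le|\langle X\rangle|\le2$. By (1), it suffices to try all DTs with at most two leaves. □

**Lemma 8** (join node)**.** *Let $Z$ be a node with children $X$ and $Y$. Given tables for $X$ and $Y$, a table for $Z$ can be computed in time $2^{\mathcal O(k2^k)}n^{\mathcal O(1)}$.*

*Proof.* Let $W=\partial X\cup\partial Y\cup\partial Z$ and $D=P_X\cup P_Y\cup W$. The spaces $\langle Y\rangle$ and $\langle\overline Z\rangle$ lie in $\langle\overline X\rangle$, and the spaces $\langle X\rangle$ and $\langle\overline Z\rangle$ lie in $\langle\overline Y\rangle$. So Lemma 5 shows that

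- $(P_X,W)$ is $X$-closed, with intersection $\partial X$;
- $(P_Y,P_X\cup W)$ is $Y$-closed, with intersection $\partial Y$.

Applying Lemma 6(a) to both pairs gives, for every DT $T$,

$$\ell(T,D)=\ell(T,P_X)+\ell(T,P_Y)+\ell(T,W)-\ell(T,\partial X)-\ell(T,\partial Y). \tag{2}$$

The last three terms depend only on $T[W]$.

*Algorithm.* From each class of features that agree on $W$, choose one representative. Let $\mathcal S$ be the set of DTs that have at most $|W|$ leaves and use only representatives. Every DT has the same trace on $W$ as some member of $\mathcal S$: prune it to $W$ and replace its features by their representatives.

For each $S\in\mathcal S$, look up the records $R_X$ and $R_Y$ in the two tables with $R_X[\partial X]=S[\partial X]$ and $R_Y[\partial Y]=S[\partial Y]$. Skip $S$ if either is missing. Otherwise, glue $R_X$ and $S$ by applying Lemma 6(b) to the first pair. The result has trace $S[W]$ on $W$, and hence trace $R_Y[\partial Y]$ on $\partial Y$. We can therefore glue $R_Y$ to it using the second pair. After pruning to $D$, we obtain a DT $U$ with

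$$U[P_X]=R_X[P_X],\qquad U[P_Y]=R_Y[P_Y],\qquad U[W]=S[W],$$

and $\ell(U)=\ell(U,D)$. Call $U$ a *candidate*. Output one smallest candidate for each trace on $\partial Z$ that occurs.

*Correctness.* The first two equalities show that every candidate classifies $E\cap Z$. Conversely, let $T$ classify $E\cap Z$, and choose $S\in\mathcal S$ with $S[W]=T[W]$. Since $T$ classifies both $E\cap X$ and $E\cap Y$, the records $R_X$ and $R_Y$ exist. So $S$ yields a candidate $U$ with $U[W]=T[W]$, and in particular $U[\partial Z]=T[\partial Z]$. By (1),

$$\ell(U,P_X)\le\ell(R_X)\le\ell(T,P_X),$$

and likewise for $Y$. Comparing (2) for $U$ and $T$ gives $\ell(U)=\ell(U,D)\le\ell(T,D)\le\ell(T)$. The output is therefore a table for $Z$.

*Running time.* By Lemma 5, $W$ has at most $3\cdot2^k$ points and spans a space of dimension at most $3k$. Each map $p\mapsto p(f)$ is linear, so there are at most $8^k$ representatives. A member of $\mathcal S$ is determined by the preorder list of its features and signs, which has fewer than $6\cdot 2^k$ entries. Hence

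$$|\mathcal S|\le(8^k+2)^{6\cdot2^k}=2^{\mathcal O(k2^k)}.$$

Each input table has at most $|\mathcal S|$ records, since $W$ contains $\partial X$ and $\partial Y$. By (1), each record has at most $n+2^k$ leaves. The time bound follows. □

*Proof of Theorem 2.* Compute tables for all $2n-1$ nodes from the leaves upwards, using Lemmas 7 and 8. The root is $V$, and a smallest record in its table is a smallest DT that classifies $E$. □

**Remark.** The proof is complete, but we note that the linear dependence on the expression size obtained by Dabrowski et al. (2024) can also be kept. Given a $k$-NLC-expression tree with $N$ nodes and constant-time access to the values $e(f)$, the optimum size can be computed in time $2^{\mathcal O(k2^k)}N$, as follows.

Store only the trace and the number of leaves of each record. By (1), a record $R$ for $X$ has $\ell(R)=\ell(R,P_X)$, so (2) gives the size of each candidate without constructing it.

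To shorten the points, let $I_X\subseteq X$ contain one example and one feature of each label, where these exist. Similarly, let $O_X\subseteq\overline X$ contain one example and one feature for each neighbourhood in $I_X$. These sets can be computed in time $2^{\mathcal O(k)}$ per node. For $Z=X\uplus Y$, choose $I_Z\subseteq I_X\cup I_Y$ in an upward pass, and then $O_X\subseteq O_Z\cup I_Y$ and $O_Y\subseteq O_Z\cup I_X$ in a downward pass. The examples in $I_X\cup O_X$ supply all rows of the matrices $M_1,M_2$ in Lemma 5, and the features in this set determine a point of $\partial X$. Moreover, every feature agrees on $W$ with one in $J=I_X\cup I_Y\cup O_Z$. A join therefore needs only the $2^{\mathcal O(k)}$ examples and features in $J$, and a leaf $X$ needs only those in $I_X\cup O_X$.

## Conclusion

We have reproved the fixed-parameter tractability of learning smallest DTs for data of low rank-width. The proof shows that the trace of a DT on the boundary of a cut is all that one side needs to know about the other.

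It would be interesting to know whether the double exponential dependence on the rank-width is necessary. Our argument also leaves open the question of Dabrowski et al. (2024) about DTs of minimum depth. Gluing can lengthen paths, and we have no counterpart of Lemma 6(a) for depth.
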